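# A spectral law for the sustainable thresholds of monotone bioeconomic models under small fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which catch can be guaranteed when the environment varies, and how often must a given target be missed? We answer both questions, for small variations, in discrete time monotone bioeconomic models of any dimension with one production guarantee per fleet. We assume that the maximum sustainable yield (MSY) is reached at a unique, interior and nondegenerate equilibrium, where the preservation constraints are slack, and that the stock starts above this equilibrium. For targets near the MSY, every small scenario and every horizon, the minimal number of crisis years lies between the eigenvalue counting functions of two nearly equal Schrödinger operators on the time interval. The lower bound holds under perfect foresight, and the upper bound is achieved without foresight. For moving average noise of amplitude $\sigma\to0$ and horizons of order $\sigma^{-2/3}$, the sustainable thresholds differ from the MSY at order $\sigma^{4/3}$, with limit laws that do not depend on the model. For bounded noise, we obtain the asymptotically minimal long-run frequency of crises in closed form. The constants are computed for the Beverton–Holt age class model.

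## 1 Introduction

We study harvested systems
$$x(t+1)=G\big(x(t),u(t),\omega(t)\big),\qquad t\in\mathbb N, \tag{1}$$
where $x(t)$ collects abundances, $u(t)$ collects fishing efforts and $\omega(t)$ describes the environment. Each year, production should reach a threshold $y$ and the stock should meet preservation requirements. Whether this is possible is a viability question (Aubin 1991; Béné et al. 2001). When it is not, one seeks the least number of years in which the requirements fail, the *minimal time of crisis* of Doyen and Saint-Pierre (1997).

For monotone models in a constant environment, De Lara et al. (2009, 2011) bounded the sustainable thresholds from above by quantities that do not involve the initial stock. Martinet et al. (2019) described these thresholds by means of a satisficing feedback. Under uncertainty, viability probabilities obey a dynamic programming equation (Doyen and De Lara 2010), and monotonicity identifies an optimal feedback (De Lara and Martinet 2009). Gajardo et al. (2021) characterized the thresholds that withstand every scenario, and left their probabilistic counterpart for later study (their Remark 2.2). In fisheries science, the largest constant catch under random recruitment, and the proportion of years in which it is missed, have been estimated by simulation (Murawski and Idoine 1989). We know of no formula for these quantities in structured models.

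We show that, near a nondegenerate MSY equilibrium with yield $y^*$ and for small $\omega$, they are all governed by the operator
$$-\kappa\frac{d^2}{dt^2}+V(t),\qquad V(t)=y^*+c\cdot\omega(\lfloor t\rfloor), \tag{2}$$
with Dirichlet conditions on $[0,T]$. Here $V$ is, to first order, the MSY in the environment of the current year, and $\kappa$ is a constant of the model. Up to the errors stated in Theorem 1, which are uniform in $T$, the correspondence is as follows.

| Harvesting problem | Operator (2) |
|---|---|
| largest threshold met in every year | lowest eigenvalue |
| largest threshold met in all years but $k$ | $(k+1)$th eigenvalue |
| minimal time of crisis for the threshold $y$ | number of eigenvalues below $y$ |
| minimal long-run frequency of crises | integrated density of states |

The scalar mechanism is classical. The substitution $z=\kappa\psi'/\psi$ turns $z'=V-y-z^2/\kappa$ into the eigenvalue equation of (2), and by Sturm's theorem the explosions of $z$ count eigenvalues. This is the basis of the work of Frisch and Lloyd (1960) and McKean (1994) on random operators. The same Riccati equation describes tipping (Longo et al. 2021), and the scaling behind the exponent $4/3$ is known for noisy scalar maps near a fold (Eckmann et al. 1981; Hirsch et al. 1982). Our contribution is to prove that this spectrum solves a control problem in any dimension. The estimate holds scenario by scenario and against all policies, including those that move far from equilibrium, and no convexity is assumed.

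Sect. 2 sets up the model. Sect. 3 proves the spectral estimates, and Sect. 4 derives the laws for random environments. Sect. 5 treats the age class model.

## 2 Times of crisis and monotone bioeconomic models

Vectors are ordered componentwise, and $x\gg x'$ means strict inequality in every component. "Increasing" and "decreasing" are meant in the weak sense. Subscripts $x,u,y,\omega$ denote derivatives at the reference equilibrium.

### 2.1 Crises and sustainable thresholds

In (1), the state lies in $\mathbb X=\mathbb R^n_+$, the control in a box $\mathbb U=[u^\flat,u^\sharp]\subset\mathbb R^m$, and the environment in $\mathbb R^d$. Fleet $i$ exerts the effort $u_i$ and has a production indicator $Y_i(x,u,\omega)$, such as its catch or profit divided by its agreed share. Preservation is expressed by a closed set $\mathbb S\subset\mathbb X$ such that $x'\ge x\in\mathbb S$ implies $x'\in\mathbb S$. The acceptable set is
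$$\mathbb D(y,\omega)=\{(x,u)\in\mathbb S\times\mathbb U\mid Y_i(x,u,\omega)\ge y,\ i=1,\dots,m\}.$$

Fix a scenario $\omega(\cdot)$. Year $t$ is a *crisis* if $(x(t),u(t))\notin\mathbb D(y,\omega(t))$. Let $\mathcal C_T(x,y)$ be the least number of crises among the years $0,\dots,T-1$, over all control sequences, when $x(0)=x$. This minimum allows full knowledge of the scenario. The viability kernel for the horizon $T$ is $\{x\mid\mathcal C_T(x,y)=0\}$. The *maximal thresholds* are
$$y_k(x,T)=\sup\{y\mid \mathcal C_T(x,y)\le k\},\qquad k=0,1,\dots$$
A strategy is *nonanticipative* if $u(t)$ depends only on $\omega(0),\dots,\omega(t)$.

### 2.2 Monotone models and the MSY equilibrium

**(H1)** The maps $G$ and $Y$ are continuous and increasing in $x$. The map $G$ is decreasing in $u$, and $Y_i$ is decreasing in $u_j$ for $j\ne i$. Some $x^\sharp$ satisfies $G(x^\sharp,u^\flat,\omega)\le x^\sharp$ for $|\omega|\le1$.

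The box $\mathbb K=[0,x^\sharp]$ is thus invariant while $|\omega|\le1$. An *equilibrium* is a pair $(x,u)\in\mathbb K\times\mathbb U$ with $G(x,u,0)=x$.

**(H2)** For some $y^*$, the set $\mathbb D(y^*,0)$ contains exactly one equilibrium $(x^*,u^*)$. It is interior to $(\mathbb K\cap\mathbb S)\times\mathbb U$, and $Y_i(x^*,u^*,0)=y^*$ for all $i$. The maps $G$ and $Y$ are $C^2$ near $(x^*,u^*,0)$, and $Y_u$ is invertible.

No equilibrium guarantees more than $y^*$, which we call the MSY. The first part of the next lemma is the usual least effort argument (De Lara and Martinet 2009; Martinet et al. 2019).

**Lemma 1.** *Assume (H1) and (H2).*

1. *If the set $\{u\mid(x,u)\in\mathbb D(y,\omega)\}$ is nonempty, it is stable under infima. Let $\mu(x,y,\omega)$ be its least element, and put $f(x,y,\omega)=G(x,\mu(x,y,\omega),\omega)$. If $(x,u)\in\mathbb D(y,\omega)$, $x'\ge x$ and $y'\le y$, then $f(x',y',\omega)$ is defined and*
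$$G(x,u,\omega)\le f(x',y',\omega). \tag{3}$$
2. *If $x\in\mathbb K$, $(x,u)\in\mathbb D(y^*,0)$ and $G(x,u,0)\ge x$, then $u=u^*$, and the orbit of $x$ under $G(\cdot,u,0)$ is acceptable and increases to $x^*$.*
3. *Near $(x^*,y^*,0)$, the map $\mu$ is defined and coincides with the $C^2$ solution, close to $u^*$, of the equations $Y_i(x,u,\omega)=y$.*

*Proof.* 1. Let $u,u'$ be acceptable and fix $i$, with $u_i\le u_i'$ say. Then $\min(u,u')$ is obtained from $u$ by lowering coordinates other than the $i$th, which does not lower $Y_i$. The set is therefore stable under finite minima and, being compact, under infima. For (3), note that $(x',u)\in\mathbb D(y',\omega)$, so that $\mu(x',y',\omega)\le u$.

2. The orbit increases, stays in $\mathbb K$ and remains acceptable. Its limit, paired with $u$, is an equilibrium in $\mathbb D(y^*,0)$.

3. Part 2, applied to $(x^*,\mu(x^*,y^*,0))$, gives $\mu(x^*,y^*,0)=u^*$. The solution $\tilde\mu$ given by the implicit function theorem is acceptable, so $\mu$ is defined and $\mu\le\tilde\mu$. As $(x,y,\omega)\to(x^*,y^*,0)$, every limit point of $\mu$ is acceptable for $x^*$ and at most $u^*$, hence equal to $u^*$. So $\mu$ is close to $u^*$ and interior to $\mathbb U$. If $Y_i(x,\mu,\omega)>y$, one could lower $\mu_i$. Hence all the equations hold and $\mu=\tilde\mu$. ∎

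We call $\mu(\cdot,y,\omega)$ the *feedback at level $y$*, and write $f_0=f(\cdot,y^*,0)$. By (3), the matrix $J=f_x=G_x-G_uY_u^{-1}Y_x$ is nonnegative and $f_y\le0$. Our nondegeneracy assumption is the following.

**(H3)** Some power $J^r$ has only positive entries, $f_y\neq0$, and $p\cdot f_{xx}(v,v)\ne0$, where $p,v\gg0$ are left and right Perron vectors of $J$.

We normalize by $p\cdot f_y=-1$ and $p\cdot v=1$, and define
$$\kappa=-\frac{2}{p\cdot f_{xx}(v,v)},\qquad c=f_\omega^{\top}p. \tag{4}$$
**Assumptions (H1)–(H3) are in force until the end of Sect. 4.**

**Lemma 2.** *The Perron root of $J$ is $1$, and $\kappa>0$. There are states $x'\ll x^*$, arbitrarily close to $x^*$, with $f_0(x')\le x'$.*

*Proof.* If the root were less than $1$, the implicit function theorem would give a fixed point of $f(\cdot,y,0)$ near $x^*$ for some $y>y^*$, against (H2). If it were greater than $1$, then $x=x^*+\theta v$ would satisfy $f_0(x)\ge x$ for small $\theta>0$, against Lemma 1.2.

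The range of $I-J$ is therefore $p^\perp$, and we can solve $(I-J)v_2=\frac12f_{xx}(v,v)+v/\kappa$. For $x_\theta=x^*+\theta v+\theta^2v_2$, we get
$$f_0(x_\theta)-x_\theta=-\theta^2v/\kappa+o(\theta^2).$$
If $\kappa<0$, a small $\theta>0$ contradicts Lemma 1.2. So $\kappa>0$, and small $\theta<0$ gives the states $x'$. ∎

To interpret (4), multiply the equation $x=f(x,y,\omega)$ by $p$ and put $z=p\cdot(x-x^*)$. The leading terms are $y=y^*+c\cdot\omega-z^2/\kappa$. Thus $c$ is the sensitivity of the MSY to the environment, and $2/\kappa$ is the curvature of the equilibrium yield curve in the variable $z$.

## 3 Spectral estimates for the minimal time of crisis

For $\kappa'>0$ and a bounded function $q$, put
$$Q_{\kappa',q}(\psi)=\int\big(\kappa'\psi'^2+q\psi^2\big)\,dt .$$
We say that this form is *nonnegative on an interval $I$* if it is nonnegative on $H^1_0(I)$. Let $\mathcal N_T(\kappa',q)$ be the number of negative Dirichlet eigenvalues of $-\kappa'd^2/dt^2+q$ on $[0,T]$. It is the largest dimension of a subspace of $H_0^1(0,T)$ on which the form is negative definite.

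Given a constant $C$, put
$$q_\pm=y^*+c\cdot\omega-y\pm C\big(|\omega|^2+(y-y^*)^2\big). \tag{5}$$
Along a scenario, $q_\pm$ are the step functions obtained by taking $\omega=\omega(\lfloor t\rfloor)$.

### 3.1 Preliminary estimates

The first lemma is global: long periods without crisis must be spent near $x^*$.

**Lemma 3.** *For every open neighbourhood $O$ of $x^*$, there are $l_0\in\mathbb N$ and $\rho>0$ with the following property. If $|y-y^*|\le\rho$, $|\omega(\cdot)|\le\rho$, and a trajectory in $\mathbb K$ has no crisis in the years $t-l_0,\dots,t+l_0$, then $x(t)\in O$.*

*Proof.* Call *entire* a trajectory in $\mathbb K$, indexed by $\mathbb Z$, with $\omega\equiv0$ and $(x(t),u(t))\in\mathbb D(y^*,0)$ for all $t$. If the lemma fails, a diagonal extraction gives an entire trajectory with $x(0)\ne x^*$.

For any entire trajectory, put $\hat x=\sup_tx(t)$ and $\hat u=\inf_tu(t)$. Each $u(t)$ is acceptable for $\hat x$, hence so is $\hat u$. Moreover $G(\hat x,\hat u,0)\ge x(t+1)$ for all $t$, so $G(\hat x,\hat u,0)\ge\hat x$. By Lemma 1.2,
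$$\text{some acceptable trajectory increases from }\hat x\text{ to }x^*. \tag{6}$$

In particular $x(0)\le x^*$. For small $\theta>0$, (3) gives
$$x(r)\le f_0^r\big(x^*-\theta(x^*-x(0))\big)=x^*-\theta J^r(x^*-x(0))+o(\theta)\ll x^*.$$
By Lemma 2, there is $x'$ with $x(r)\le x'\ll x^*$ and $f_0(x')\le x'$. By (3), an acceptable trajectory that starts below $x'$ stays below $x'$. A limit point of the forward shifts of our trajectory is therefore an entire trajectory whose supremum is at most $x'$. It cannot satisfy (6). ∎

Near $x^*$, we enclose the dynamics between two Riccati inequalities. This takes the place of a centre manifold reduction. Choose a norm on $p^\perp$ for which $J$ is a strict contraction, and write
$$z=p\cdot(x-x^*),\qquad \nu=\|x-x^*-zv\|,\qquad z_\pm(x)=z\pm K\nu^2 .$$

**Lemma 4.** *Let $0<\kappa_-<\kappa<\kappa_+$. There are $K,C>0$ and a neighbourhood of $(x^*,y^*,0)$ on which $x'=f(x,y,\omega)$ satisfies*
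$$z_+(x')-z_+(x)\le q_+-\zeta^2/\kappa_+\quad\text{for all }\zeta\text{ between }z_+(x)\text{ and }z_+(x'), \tag{7}$$
$$z_-(x')-z_-(x)\ge q_--\zeta^2/\kappa_-\quad\text{for all }\zeta\text{ between }z_-(x)\text{ and }z_-(x'). \tag{8}$$

*Proof.* Let $z',\nu'$ correspond to $x'$, and put $\delta=|y-y^*|+|\omega|$ and $q=y^*+c\cdot\omega-y$. Fix $\eta>0$. By Taylor's formula and (4),
$$z'-z=q-z^2/\kappa+o(z^2)+O\big(|z|(\nu+\delta)+\nu^2+\delta^2\big).$$
Also $\nu'\le\|J_{|p^\perp}\|\,\nu+O(z^2+\nu^2+\delta)$. By Young's inequality, there are $\beta_0>0$ and $C_1$ such that, on a small neighbourhood,
$$|z'-z-q+z^2/\kappa|\le\eta z^2+C_1(\nu^2+\delta^2),\qquad \nu'^2-\nu^2\le-\beta_0\nu^2+C_1(z^4+\delta^2).$$
Take $K=(C_1+1)/\beta_0$, and shrink the neighbourhood until $KC_1z^2\le\eta$. For both signs,
$$\pm\big(z_\pm(x')-z_\pm(x)-q+z^2/\kappa\big)\le2\eta z^2-\nu^2+C_2\delta^2 .$$
Each $\zeta$ in the statement equals $z+O(z^2+\nu^2+\delta)$. After shrinking once more,
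$$|\zeta^2-z^2|\le\eta z^2+(1+\eta^{-1})(\zeta-z)^2\le2\eta z^2+\eta\nu^2+C_3\delta^2 .$$
The last two displays give (7) and (8), provided that $\eta$ was chosen with $\eta\le\kappa_-$, $(1+2\eta)/\kappa_+\le1/\kappa-2\eta$ and $(1-2\eta)/\kappa_-\ge1/\kappa+2\eta$. ∎

The third lemma absorbs the few years before and after a crisis.

**Lemma 5.** *Let $0<\kappa_1<\kappa_2$ and $l_1>0$. There is $\rho>0$ with the following property. Suppose that $|q|\le\rho$ on $[a,b]$, and that either $b-a\le2l_1$ or $Q_{\kappa_1,q}$ is nonnegative on $[a+l_1,b-l_1]$. Then $Q_{\kappa_2,q}$ is nonnegative on $[a,b]$.*

*Proof.* Choose $l\ge l_1$, and then $\rho>0$, such that
$$\kappa_1\big(1+\sqrt{2l_1/l}\big)^2+24l^2\rho\le\kappa_2 .$$
Let $\psi\in H_0^1(a,b)$ with $\|\psi'\|_2=1$, so that $\psi(t)^2\le\min(t-a,b-t)$. If $b-a\le4l$, then $|\int q\psi^2|\le8l^2\rho\le\kappa_2$ and we are done.

Otherwise, let $\chi$ be the continuous function that equals $\psi$ within distance $l_1$ of the ends, vanishes on $[a+l_1+l,b-l_1-l]$, and is affine on the two remaining intervals. Then $\tilde\psi=\psi-\chi$ belongs to $H_0^1(a+l_1,b-l_1)$, and $\|\tilde\psi'\|_2\le1+\sqrt{2l_1/l}$. The functions $\psi^2$ and $\tilde\psi^2$ differ on a set of length at most $4l$, where both are at most $6l$. Hence
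$$Q_{\kappa_2,q}(\psi)\ge\kappa_2+\int q\tilde\psi^2-24l^2\rho\ge\kappa_2-\kappa_1\|\tilde\psi'\|_2^2-24l^2\rho\ge0.\qquad∎$$

### 3.2 Counting crises by eigenvalues

**Theorem 1.** *Assume (H1)–(H3). Let $\varepsilon\in(0,1)$, $\theta>0$, and $x_0\in\mathbb K$ with $x_0\gg x^*$. There are $\rho,C>0$ such that the following holds for every horizon $T$, every threshold with $|y-y^*|\le\rho$ and every scenario with $\max_{t<T}|\omega(t)|\le\rho$.*

1. *Every trajectory starting in $\mathbb K$ has at least $\mathcal N_T((1+\varepsilon)\kappa,q_+)$ crises before $T$.*
2. *From $x_0$, a nonanticipative strategy, which does not depend on $T$, has at most $\mathcal N_T((1-\varepsilon)\kappa,q_-)$ crises before $T$. Even in crisis years, it keeps $x(t)\in\mathbb S$ and $Y_i\ge y^*-\theta$ for all $i$.*

*In particular,*
$$\mathcal N_T\big((1+\varepsilon)\kappa,q_+\big)\le\mathcal C_T(x_0,y)\le\mathcal N_T\big((1-\varepsilon)\kappa,q_-\big). \tag{9}$$

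*Proof.* Take $K$ and $C$ from Lemma 4 with $\kappa_\pm=(1\pm\varepsilon/2)\kappa$. We shall reduce $\rho\le1$ finitely many times, independently of $T$ and of the scenario. Note that $|q_\pm|=O(\rho)$.

*Part 1.* Choose an open neighbourhood of $x^*$ on which Lemma 4 applies for small $\rho$, and let $l_0$ be given by Lemma 3. Consider a trajectory with crises $t_1<\dots<t_k$. These dates cut $[0,T]$ into intervals. Let $[a,b]$ be one of them, and suppose first that $b-a>2(l_0+1)$.

The years $a+1,\dots,b-1$ are not crises. Put $\tilde x(a+1)=x(a+1)$ and $\tilde x(t+1)=f(\tilde x(t),y,\omega(t))$. By (3), this trajectory is defined during those years and lies above $x(\cdot)$. It stays in $\mathbb K$ and has no crisis. By Lemma 3, inequality (7) applies to it at all integer times of $I=[a+l_0+1,b-l_0-1]$.

Let $\zeta$ be the piecewise affine interpolation of $z_+(\tilde x(t))$ on $I$. Then (7) says that $q_+\ge\zeta'+\zeta^2/\kappa_+$ almost everywhere. For $\psi\in H_0^1(I)$, integration by parts gives
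$$Q_{\kappa_+,q_+}(\psi)\ge\int_I\Big(\kappa_+\psi'^2-2\zeta\psi\psi'+\frac{\zeta^2\psi^2}{\kappa_+}\Big)=\frac1{\kappa_+}\int_I(\kappa_+\psi'-\zeta\psi)^2\ge0 .$$
By Lemma 5 with $l_1=l_0+1$, which also covers the short intervals, $Q_{(1+\varepsilon)\kappa,q_+}$ is nonnegative on each $[a,b]$. It is thus nonnegative on the functions of $H_0^1(0,T)$ that vanish at $t_1,\dots,t_k$. This subspace has codimension at most $k$, so $\mathcal N_T((1+\varepsilon)\kappa,q_+)\le k$.

*Part 2, recovery.* Start from $x^*$ with $\omega\equiv0$. Apply the feedback at level $y^*-\theta$ for one year, and then at level $y^*$ for $r$ years. We may reduce $\theta$ so that this path stays in the open set where $f$ is smooth, and ends at
$$x^*-\theta J^rf_y+o(\theta)\gg x^*.$$
By continuity, there are a neighbourhood $O$ of $x^*$ and $h_0>0$ with the following property for small $\rho\le\theta$. From any state of $O$, one year at level $y^*-\theta$ followed by $r$ years at level $y$ is feasible, and ends above $x^*+h_0v$. We take $O$ so small that Lemma 4 applies on it.

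On the set $B=\{x\mid z_-(x)\ge-h,\ z_+(x)\le h\}$, one has $|z|\le h$ and $K\nu^2\le h$. We can therefore fix $h\in(0,h_0]$, and then reduce $\rho$, so that
$$x^*+hv\le x_0,\qquad B\cup f(B,y,\omega)\subset O,\qquad q_+\le h^2/\kappa_+ .$$

*The strategy.* The manager runs an auxiliary state $\tilde x$ in cycles, and applies its controls to the true system. The first cycle starts in year $0$. A cycle starting in year $a$ has three stages.

- Set $\tilde x(a)=x^*+hv$.
- Use the feedback at level $y$ for $\tilde x$, until the first year $b$, if any, such that $z_-(\tilde x(b))<-h$.
- Use the level $y^*-\theta$ in year $b$, and the level $y$ in the next $r$ years. Then start a new cycle.

We check that $\tilde x(t)\in B$ for $a\le t<b$. This holds for $t=a$. If $\tilde x(t)\in B$ and $z_+(\tilde x(t+1))>h$, then (7) with $\zeta=h$ shows that $z_+$ has not increased, which is absurd. The claim follows by induction, and it gives $\tilde x(b)\in O$.

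The strategy is therefore well defined, and each reset lowers $\tilde x$. By monotonicity, the true state satisfies $x(t)\ge\tilde x(t)$ at all times. Hence $x(t)\in\mathbb S$, all indicators are at least $y^*-\theta$, and only the years $b$ can be crises.

*Counting.* Consider a cycle with $b<T$. Let $\zeta$ interpolate $z_-(\tilde x(t))$ on $[a,b]$, so that $\zeta(a)=h$ and $\zeta(b)<-h$. Put $\psi(t)=\exp\int_a^t\zeta/\kappa_-$. By (8),
$$(\zeta\psi^2)'=(\zeta'+2\zeta^2/\kappa_-)\psi^2\ge q_-\psi^2+\kappa_-\psi'^2 ,$$
and so
$$\int_a^b\big(\kappa_-\psi'^2+q_-\psi^2\big)\le-h\big(\psi(a)^2+\psi(b)^2\big).$$
Extend $\psi$ affinely on both sides, so that it vanishes at distance $l_1=2\kappa_-/h$ from $[a,b]$, and take the potential equal to $0$ outside $[a,b]$. This adds only $\frac h2(\psi(a)^2+\psi(b)^2)$ to the integral. The form with coefficient $\kappa_-$ thus takes a negative value on $H_0^1(a-l_1,b+l_1)$.

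By Lemma 5, with $\kappa_1=(1-\varepsilon)\kappa$ and $\kappa_2=\kappa_-$, the form $Q_{(1-\varepsilon)\kappa,q_-}$ takes a negative value on $H_0^1(a,b)$. Different cycles give functions with disjoint supports, on whose span the form is negative definite. So there are at most $\mathcal N_T((1-\varepsilon)\kappa,q_-)$ such cycles. ∎

**Corollary 1.** *Fix $\varepsilon$ and $x_0$ as in Theorem 1. Put $\varrho=\max_{t<T}|\omega(t)|$, and let $E_\pm$ be the $(k+1)$th Dirichlet eigenvalue of*
$$-(1\pm\varepsilon)\kappa\, d^2/dt^2+c\cdot\omega(\lfloor t\rfloor)$$
*on $[0,T]$. There is $\rho'>0$, independent of $T$, $k$ and the scenario, such that $\varrho,|E_+|,|E_-|\le\rho'$ implies*
$$E_--4C(\varrho^2+E_-^2)\le y_k(x_0,T)-y^*\le E_++4C(\varrho^2+E_+^2).$$

*Proof.* Let $y=y^*+E_++\eta$, with $\eta$ slightly larger than $4C(\varrho^2+E_+^2)$. For small $\rho'$, we have $|y-y^*|\le\rho$ and $4C\eta\le1$. Then
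$$C\big(\varrho^2+(y-y^*)^2\big)\le2C(\varrho^2+E_+^2)+2C\eta^2<\eta .$$
So $q_+$ is below $c\cdot\omega-E_+$ by at least a positive constant, and (9) gives $\mathcal C_T(x_0,y)\ge k+1$. Since $\mathcal C_T$ increases with $y$, the upper bound follows. Symmetrically, $y=y^*+E_--\eta$, with $\eta$ slightly larger than $4C(\varrho^2+E_-^2)$, gives $q_-\ge c\cdot\omega-E_-$ and $\mathcal C_T(x_0,y)\le k$. ∎

**Remark 1.** The depth $\theta$ of the cut affects $\rho$, but it does not appear in (9). To this accuracy, a small one-year cut in the quota is as effective as a closure, and foresight brings no gain.

## 4 Sustainable thresholds in random environments

Let $\omega(t)=\sigma\xi(t)$, where
$$\xi(t)=\sum_{j\ge0}H_j\,\iota(t-j),\qquad\sum_j|H_j|<\infty,$$
and the innovations $\iota(t)$ are independent, identically distributed, centred and square integrable vectors. This includes causal ARMA processes. Assume that
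$$s^2=\operatorname{Var}\Big(c\cdot\sum_jH_j\,\iota(0)\Big)>0,$$
and introduce a time scale and a yield scale:
$$\tau=\Big(\frac{\kappa}{s\sigma}\Big)^{2/3},\qquad\Delta=\frac\kappa{\tau^2}=\frac{(s\sigma)^{4/3}}{\kappa^{1/3}}. \tag{10}$$

For $\gamma>0$ and a continuous function $P$, let $\Lambda_j^L(\gamma,P)$ be the $j$th min–max value of the form $\int_0^L(\gamma\psi'^2-2P\psi\psi')$ on $H_0^1(0,L)$, relative to the $L^2$ norm. These are the eigenvalues of $-\gamma\,d^2/dt^2+P'$. For a standard Brownian motion $W$, write $\Lambda_j^L=\Lambda_j^L(1,W)$. We use two known results, both for $L\to\infty$.

- **(F1)** For each $E\in\mathbb R$, almost surely, $L^{-1}\#\{j\mid\Lambda_j^L<E\}$ tends to
$$\mathcal I(E)=\Big(\sqrt{2\pi}\int_0^\infty t^{-1/2}\exp\big(-2Et-t^3/6\big)\,dt\Big)^{-1}.$$
The formula goes back to Frisch and Lloyd (1960) and Halperin (1965), and was proved by Fukushima and Nakao (1977).
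- **(F2)** For each $j$, $\Lambda_j^L/(\frac38\log L)^{2/3}\to-1$ in probability (McKean 1994 for $j=1$; Dumaz and Labbé 2020, Theorem 1).

**Theorem 2.** *Assume (H1)–(H3), take the noise as above, and let $x_0\in\mathbb K$ with $x_0\gg x^*$.*

1. *If $\sigma\to0$ and $T/\tau\to L\in(0,\infty)$, then, in finite-dimensional distributions,*
$$\Big(\frac{y_k(x_0,T)-y^*}{\Delta}\Big)_{k\ge0}\longrightarrow\big(\Lambda_{k+1}^L\big)_{k\ge0}.$$
2. *Suppose that the $\xi(t)$ are independent and Gaussian. If $\sigma\to0$, $T/\tau\to\infty$ and $\sigma^2\log T\to0$, then for each $k$, in probability,*
$$\frac{y^*-y_k(x_0,T)}{\Delta\,\big(\frac38\log(T/\tau)\big)^{2/3}}\longrightarrow1 .$$
3. *Suppose that the innovations are bounded. Fix $E\in\mathbb R$ and $\eta>0$, and let $y=y^*+E\Delta$. For each small enough $\sigma$, almost surely, every trajectory starting in $\mathbb K$ has a lower long-run frequency of crises of at least $(1-\eta)\mathcal I(E)/\tau$. From $x_0$, a nonanticipative strategy has, almost surely, an upper long-run frequency of at most $(1+\eta)\mathcal I(E)/\tau$.*

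*Proof.* We start with three observations.

First, $|2\int D\psi\psi'|\le\varepsilon\|\psi'\|_2^2+\varepsilon^{-1}\|D\|_\infty^2\|\psi\|_2^2$. For $0<\varepsilon<\gamma$, this gives
$$\Lambda_j^L(\gamma-\varepsilon,P)-\frac{\|D\|_\infty^2}\varepsilon\le\Lambda_j^L(\gamma,P+D)\le\Lambda_j^L(\gamma+\varepsilon,P)+\frac{\|D\|^2_\infty}\varepsilon . \tag{11}$$
The same inequality bounds $\frac\gamma2\|\psi'\|_2^2$ by the form plus $\frac2\gamma\|P\|_\infty^2\|\psi\|_2^2$. Small changes of $\gamma$ and $P$ are therefore small relative to the form. Rescaling the interval, we see that $\Lambda_j^L(\gamma,P)$ is jointly continuous in $(L,\gamma,P)$, for locally uniform convergence of $P$. We also obtain
$$\Lambda_j^L(\gamma,P)\ge\frac{\gamma\pi^2j^2}{2L^2}-\frac2\gamma\|P\|_\infty^2 . \tag{12}$$

Second, put
$$W_\sigma(t)=\frac1{s\sqrt\tau}\int_0^{\tau t}c\cdot\xi(\lfloor t'\rfloor)\,dt'.$$
By (10) and a change of time, the eigenvalues of $-\gamma\kappa\,d^2/dt^2+c\cdot\omega(\lfloor t\rfloor)$ on $[0,T]$ are $\Delta\,\Lambda_j^{T/\tau}(\gamma,W_\sigma)$.

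Third, by the inequalities of Minkowski and Doob, the $L^2$ norm of $\sup_{[0,L]}|W_\sigma|$ is at most a constant times $\sum_j|H_j|$, uniformly for small $\sigma$. Apply this bound to the tail of the moving average, and Donsker's theorem to its first terms. It follows that $W_\sigma\to W$ in law.

*Part 1.* Square integrability gives $\max_{t<T}|\xi(t)|^2/T\to0$ in probability. Since $s^2\sigma^2\tau=\kappa\Delta$, we get $\varrho^2/\Delta\to0$ in probability. By Corollary 1, for each $\varepsilon$, the quantity $(y_k-y^*)/\Delta$ lies between the two numbers $\Lambda_{k+1}^{T/\tau}(1\pm\varepsilon,W_\sigma)$, up to errors that tend to $0$ in probability. By tightness and joint continuity, its difference with $\Lambda_{k+1}^L(1,W_\sigma)$ tends to $0$ in probability. The continuous mapping theorem concludes.

*Part 2.* We can realize $W_\sigma$ as the piecewise affine interpolation of $W$ with mesh $1/\tau$. By Gaussian tail bounds, both $\sup_{[0,T/\tau]}|W_\sigma-W|^2$ and $\varrho^2/\Delta$ are $O(\tau^{-1}\log T)$ in probability.

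Put $a=(\frac38\log(T/\tau))^{2/3}$. The assumptions give $a\to\infty$ and $a/\tau^2\to0$. Hence $\Delta a\to0$ and
$$\tau^{-1}\log T=\tau^{-1}\log\tau+\tfrac83a^{3/2}/\tau=o(a).$$
By Brownian scaling,
$$\big(\Lambda_j^L(\gamma,W)\big)_j\ \text{ has the law of }\ \big(\gamma^{-1/3}\Lambda_j^{L\gamma^{-2/3}}\big)_j. \tag{13}$$
Corollary 1, (11) and (F2) now place $(y^*-y_k)/(\Delta a)$ between $(1+2\varepsilon)^{-1/3}$ and $(1-2\varepsilon)^{-1/3}$, up to errors that tend to $0$ in probability. Finally, $\varepsilon\in(0,\frac12)$ is arbitrary.

*Part 3.* For fixed $\gamma>0$ and $E'\in\mathbb R$, let $\mathcal M_T=\mathcal N_T(\gamma\kappa,\,c\cdot\omega-E'\Delta)$. Requiring the test functions to vanish at an intermediate time lowers this count by $0$ or $1$. Thus $\mathcal M$ is superadditive over adjacent intervals, and $\mathcal M+1$ is subadditive. By Kingman's theorem, $\mathcal M_T/T$ tends almost surely to a constant $n_\sigma$, and
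$$\mathbb E\mathcal M_T\le Tn_\sigma\le\mathbb E\mathcal M_T+1\quad\text{for all }T. \tag{14}$$

Take $T=\lceil L\tau\rceil$ and let $\sigma\to0$. By (12), $\mathcal M_T$ is at most a constant times $1+\sup_{[0,L+1]}|W_\sigma|$, so it is bounded in $L^2$. By continuity of the eigenvalues, every limit point of $\mathbb E\mathcal M_T$ lies between
$$\mathbb E\,\#\{j\mid\Lambda_j^L(\gamma,W)<E'\}\quad\text{and}\quad\mathbb E\,\#\{j\mid\Lambda_j^L(\gamma,W)\le E'\}.$$
Kingman's theorem also shows that (F1) holds in mean. Divide (14) by $L$ and let $L\to\infty$. By (13) and the continuity of $\mathcal I$,
$$\lim_{\sigma\to0}\tau n_\sigma=\gamma^{-2/3}\,\mathcal I(\gamma^{1/3}E'). \tag{15}$$

Since $\xi$ is bounded, the quadratic term in (5) is $O(\sigma^2)=o(\Delta)$. For small $\sigma$, Theorem 1 therefore applies to all horizons at once, with
$$q_+\le c\cdot\omega-(E-\varepsilon)\Delta,\qquad q_-\ge c\cdot\omega-(E+\varepsilon)\Delta .$$
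Use (15) with $(\gamma,E')=(1\pm\varepsilon,E\mp\varepsilon)$, and take $\varepsilon$ small. ∎

**Remark 2.** By (3), the feedback $\mu$ avoids all crises in every scenario where this is possible. The maximal viability probability is thus $\mathbb P(y_0\ge y)$. The thresholds that are sustainable at a given confidence level are the quantiles of $y_0$, whose law is described by parts 1 and 2.

## 5 Application to fishery management

### 5.1 An age class model with variable recruitment

We take the model used by De Lara et al. (2009) and multiply its recruitment by $e^\omega$. The state $N\in\mathbb R_+^A$, with $A\ge2$, gives the numbers at age. The control is an effort multiplier $\lambda\in[0,\lambda^\sharp]$. With total mortalities $Z_a=M_a+\lambda F_a$, the dynamics is
$$G_1=e^\omega\varphi\big(SSB(N)\big),\qquad G_a=e^{-Z_{a-1}}N_{a-1}\quad(1<a<A),$$
$$G_A=e^{-Z_{A-1}}N_{A-1}+\varpi e^{-Z_A}N_A ,$$
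where $\varpi\in\{0,1\}$ indicates a plus group. The recruitment, spawning stock biomass and yield are
$$\varphi(B)=\frac B{\alpha+\beta B},\qquad SSB(N)=\sum_a\gamma_aw_aN_a,\qquad Y(N,\lambda)=\sum_aw_ah_a(\lambda)N_a,$$
with the Baranov fractions $h_a=\lambda F_a(1-e^{-Z_a})/Z_a$. The preservation set is $\mathbb S=\{SSB\ge B_{\lim}\}$.

We assume that $\alpha,\beta,M_a,w_a>0$, that $F_a,\gamma_a\ge0$, that $\gamma_A>0$, and that two consecutive age classes have $F_a>0$.

When there is a plus group, we split it by true age in the equilibrium sums below. The index $a$ then runs over all positive integers, with parameters that are constant from age $A$ on. Put
$$s_a(\lambda)=\exp\Big(-\sum_{b<a}Z_b\Big),\qquad \mathrm{spr}(\lambda)=\sum_a\gamma_aw_as_a,\qquad\mathrm{ypr}(\lambda)=\sum_aw_ah_as_a .$$
The equilibrium states for the effort $\lambda$ are $0$ and $\overline N(\lambda)$, where
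$$\overline N_a=R\,s_a,\qquad R(\lambda)=\frac{(\mathrm{spr}-\alpha)_+}{\beta\,\mathrm{spr}}.$$
The equilibrium yield is $\overline Y(\lambda)=R(\lambda)\,\mathrm{ypr}(\lambda)$.

### 5.2 The constants of the spectral law

**Proposition 1.** *Suppose that $\overline Y$ has a unique maximizer $\lambda^*$ on $[0,\lambda^\sharp]$, and that*
$$0<\lambda^*<\lambda^\sharp,\qquad\overline Y''(\lambda^*)<0,\qquad SSB\big(\overline N(\lambda^*)\big)>B_{\lim}.$$
*Then (H1)–(H3) hold with $y^*=\overline Y(\lambda^*)$ and arbitrarily large boxes $\mathbb K$, and $\overline N(0)\gg\overline N(\lambda^*)$. At $\lambda^*$, define*
$$g=\frac\alpha{\mathrm{spr}-\alpha},\quad\pi_a^Y=\frac{w_ah_as_a}{\mathrm{ypr}},\quad\pi_a^B=\frac{\gamma_aw_as_a}{\mathrm{spr}},\quad\Phi_a=\sum_{b<a}F_b,\quad\overline\Phi=\sum_a\pi_a^B\Phi_a .$$
*Then $c=(1+g)y^*$ and $\kappa=y^*\ell^2$, where*
$$\ell=\sqrt{\frac{2y^*}{|\overline Y''(\lambda^*)|}}\ \sum_{a\le b}\big(\Phi_a+g\overline\Phi\big)\big(\pi_b^Y+g\pi_b^B\big). \tag{16}$$

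*Proof.* The monotonicity properties in (H1) are clear. Since $\overline Y(0)=0$, we have $y^*>0$ and $R(\lambda^*)>0$. The function $\mathrm{spr}$ is strictly decreasing, so $\overline N(0)\gg\overline N(\lambda^*)\gg0$. As $\varphi\le1/\beta$, any large multiple of $\overline N(0)$ can serve as $x^\sharp$. Each $h_a$ with $F_a>0$ has a positive derivative, so $Y_u>0$. The list of equilibria then gives (H2).

The matrix $G_x$ is irreducible because $\gamma_A>0$. We have $J\ge G_x$, and $J_{aa}>0$ when $F_{a-1}F_a>0$. So $J$ is primitive. Also $f_y=G_u/Y_u\ne0$.

Since $B\varphi'(B)<\varphi(B)$, we have $G_x\overline N\le\overline N$, with strict inequality in the first component. The spectral radius of $G_x$ is thus less than $1$. Define the row vector $p=Y_x(I-G_x)^{-1}\ge0$. From $\overline N'=(I-G_x)^{-1}G_u$ and $\overline Y'(\lambda^*)=0$, we get $pG_u=Y_x\overline N'=-Y_u$. Hence $pJ=pG_x+Y_x=p$ and $p\cdot f_y=-1$, so $p$ is the normalized Perron vector.

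Differentiating $\overline N=f(\overline N,\overline Y,0)$ at $\lambda^*$ gives $\overline N'=J\overline N'$, that is, $\overline N'=(p\cdot\overline N')v$. Differentiating again and multiplying by $p$ gives
$$\overline Y''(\lambda^*)=(p\cdot\overline N')^2\;p\cdot f_{xx}(v,v).$$
This proves (H3), with $\kappa=2(p\cdot\overline N')^2/|\overline Y''(\lambda^*)|$.

The elasticity $B\varphi'(B)/\varphi(B)$ at the equilibrium is $\alpha/\mathrm{spr}=g/(1+g)$. The equation $p=Y_x+pG_x$ therefore reads
$$p_a\overline N_a=y^*\pi_a^Y+\frac g{1+g}\,p_1R\,\pi_a^B+p_{a+1}\overline N_{a+1}.$$
Here $p_a=p_A$ for $a\ge A$ when $\varpi=1$, and the last term is absent for $a=A$ when $\varpi=0$. Summing over all ages gives $c=p_1R=(1+g)y^*$. It follows that
$$p_a\overline N_a=y^*\sum_{b\ge a}\big(\pi_b^Y+g\pi_b^B\big).$$
Finally, $s_a'/s_a=-\Phi_a$ and $R'/R=-g\overline\Phi$. So $-p\cdot\overline N'=\sum_ap_a\overline N_a(\Phi_a+g\overline\Phi)$, which gives (16). ∎

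### 5.3 Guaranteed catches under random recruitment

Under the assumptions of Proposition 1, let the log-recruitment deviations be $\sigma\xi(t)$, where the $\xi(t)$ are independent and identically distributed, with mean $0$ and variance $1$. Let the stock start strictly above its MSY state, for instance unexploited. The scales (10) become
$$\frac\Delta{y^*}=\Big(\frac{(1+g)^2\sigma^2}{\ell}\Big)^{2/3},\qquad\tau=\Big(\frac{\ell^2}{(1+g)\sigma}\Big)^{2/3}.$$
As $\sigma\to0$, Theorem 2 has the following consequences.

- For lognormal recruitment, $T/\tau\to\infty$ and $\sigma^2\log T\to0$, the largest catch that can be landed in each of $T$ years satisfies, in probability,
$$1-\frac{y_0}{y^*}\sim\Big(\frac{3(1+g)^2\sigma^2}{8\ell}\log\frac T\tau\Big)^{2/3}.$$
- For bounded deviations, the best management misses the target $y^*$ itself once every $\tau/\mathcal I(0)$ years on average, to leading order. Here $1/\mathcal I(0)=\frac13\sqrt{2\pi}\,6^{1/6}\Gamma(1/6)\approx6.27$.
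- For bounded deviations, a margin of $a\Delta$ below the MSY lengthens this interval to $\tau/\mathcal I(-a)$. By Laplace's method, $1/\mathcal I(-a)\sim\pi a^{-1/2}\exp(\frac83a^{3/2})$ as $a\to\infty$.

Relative to the MSY, these expressions involve the life history and the exploitation pattern only through $g$ and $\ell$. They involve neither the initial abundances nor the slack limits $B_{\lim}$ and $\lambda^\sharp$.

## 6 Conclusion

Near a nondegenerate MSY equilibrium, and under small fluctuations, the minimal time of crisis of a monotone bioeconomic model is enclosed between the eigenvalue counts of two nearly equal one-dimensional operators. This holds for any number of age classes, species and fleets, and for any horizon. In the random environments of Sect. 4, it gives asymptotically exact sustainable thresholds and crisis frequencies, and a strategy that attains them without forecasts.

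The admissible size $\rho$ of the fluctuations comes from a compactness argument, so we do not certify the formulas at the noise level of any particular stock. We have not treated a preservation constraint that binds at the MSY, a single guarantee pooled between several fleets, or overcompensating recruitment.
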